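# The Exact Loss Exponent of Innovation Representation for Typical Binary Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossy innovation representation describes each symbol of a process by a $B$-ary variable that is independent of the past. Its loss is the uncertainty about the symbol that remains given this variable and the past. For a binary Markov source with $R$ contexts, the problem has been solved for $B=2$, and the loss vanishes for $B\ge R+1$. We determine the exponent of the loss in between, for typical sources. If the transition probabilities are independent and uniform, and $B/R$ tends to a limit in $(0,1)$, then with probability tending to one the minimal loss is $2^{-(1+o(1))RB/(R-B)}$. The proof rests on a result of independent interest: the number of $n\times n$ binary matrices of real rank at most $\rho$ is $2^{n\rho+o(n^2)}$. We prove that the optimal exponent is attained, but do not give an efficient algorithm that attains it.

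## I. Introduction

Consider a binary process $X_1,X_2,\dots$ in which each symbol depends on the past only through the preceding $r$ symbols, so that there are $R=2^r$ contexts. An innovation representation is a memoryless process $Y_1,Y_2,\dots$ such that
$$X_k\approx g(Y_k,X^{k-1}),$$
where $Y_k$ is independent of $X^{k-1}$. Painsky, Rosset and Feder [1] posed the problem of maximizing $I(X_k;Y_k|X^{k-1})$ when $Y_k$ takes $B$ values. They treated the case $B=2$, and observed that the general problem is a hard concave minimization. They also identified $B=R+1$ as the alphabet size of a generic lossless representation; see also Kocaoglu et al. [2].

Much less is known between these two extremes. Dyadic splitting, as in [3], [4], gives a loss of $2^{-B+o(B)}$ without adapting the distribution of $Y_k$ to the source. Related coupling problems constrain an entropy or prescribe the marginals [5], [6]. These results do not show how the loss falls from about $2^{-B}$ to zero as $B$ approaches $R$.

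In this work we answer this question for typical binary sources, whose transition probabilities are drawn independently and uniformly. We show that for $\ell\gg\log^2R$, the smallest alphabet that attains loss $2^{-\ell}$ satisfies
$$\frac1B=(1+o(1))\left(\frac1R+\frac1\ell\right).\tag{1}$$
The lossless size $B\approx R$ and the dyadic size $B\approx\ell$ are the two limits of this law. In between, adapting to the source changes the exponent. For example, $B=0.9R$ symbols give loss $2^{-(9+o(1))R}$, whereas dyadic splitting gives $2^{-(0.9+o(1))R}$.

Formula (1) is suggested by counting bits. A representation consists of $B$ probabilities, given to $\ell$ bits each, and a table of $RB$ bits. Together they must describe $R$ numbers to $\ell$ bits each. However, such a count need not be attainable. If numbers were replaced by bit strings added modulo two, changes of basis would waste about $B^2$ bits, and the answer would be about $\min\{R,\ell\}$. Our main task is to show that nothing comparable is wasted over the reals. The underlying map is that of the hidden subset sum problem [7].

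For this purpose we need the probability that a uniform $n\times n$ binary matrix has corank at least $k$. It is $(1/2+o(1))^{kn}$ for $k=1$ by Tikhomirov [8], and for fixed $k$ by Jain, Sah and Sawhney [9]. Rudelson [10] proved a bound $e^{-ckn}$, with an unspecified $c>0$, for $k$ up to order $\sqrt n$. Hunter, Kwan, Sauermann and Sawhney [11] extended it to all $k$, working with sign matrices. Law (1) requires the sharp constant when $k$ is proportional to $n$. We know of no earlier proof of this, and give one in Appendix A.

## II. Problem Formulation

Logarithms are to base two, and $h_b$ is the binary entropy function. A source with $R$ contexts is a pair $(S,X)$, with $X$ binary, such that
$$P(S=i)=\gamma_i,\qquad P(X=0\,|\,S=i)=\alpha_i,\qquad i=1,\dots,R.$$
We write $\gamma_{\min}=\min_i\gamma_i$. We seek a random variable $Y$ such that:

(a) $Y$ takes at most $B$ values;

(b) $Y$ is independent of $S$.

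The minimal loss is
$$L(B)=\min H(X|Y,S)=H(X|S)-\max I(X;Y|S).$$
For a stationary Markov process, $S$ consists of the preceding $r$ symbols. Drawing $Y_k$ from $P(Y|X,S)$ with fresh randomness at each step gives an i.i.d. process with $Y_k$ independent of $X^{k-1}$. Thus $L(B)$ is the value of the lossy problem of [1].

The problem has a geometric counterpart. Define
$$\delta_B=\min_{Z,\beta}\|\alpha-Z\beta\|_\infty,$$
where $Z\in\{0,1\}^{R\times B}$ and $\beta$ is a probability vector of length $B$, possibly with zero entries. This is the distance from $\alpha$ to the nearest convex combination of $B$ vertices of the cube. Notice that $\delta_B\le1/2$, and that $\delta_B$ is non-increasing in $B$.

**Lemma 1.** $\;2\gamma_{\min}\delta_B\le L(B)\le h_b(\delta_B)$.

*Proof.* Let $Y$ have distribution $\beta$. Set $Z_{ib}=1$ if the most likely value of $X$ given $(S,Y)=(i,b)$ is $0$, and $Z_{ib}=0$ otherwise. In context $i$, this guess errs with probability at least $|\alpha_i-(Z\beta)_i|$. Since $h_b(x)\ge2\min\{x,1-x\}$, the lower bound follows.

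Conversely, fix $Z$ and $\beta$, and let $Y\sim\beta$ be independent of $S$. In context $i$, couple $X$ with the guess $1-Z_{iY}$ so that they differ with probability $|\alpha_i-(Z\beta)_i|$. Fano's inequality gives the upper bound. ∎

Cutting $[0,1]$ at the points $\alpha_i$, or using the masses $1/2,1/4,\dots,2^{-m},2^{-m}$, gives the two known constructions:
$$\delta_{R+1}=0,\qquad \delta_{m+1}\le2^{-m}.\tag{2}$$

## III. Innovation Representation for Typical Sources - the Main Result

**Theorem 1.** *Let $\alpha_1,\dots,\alpha_R$ be independent and uniform on $[0,1]$. Let $R\to\infty$ and $\ell=\ell(R)\to\infty$. The following hold in probability.*

1. $\displaystyle \min\{B:\delta_B\le2^{-\ell}\}=(1+o(1))\frac{R\ell}{R+\ell}$.

2. *If $\log(1/\gamma_{\min})/\ell\to0$ in probability, then*
$$\min\{B:L(B)\le2^{-\ell}\}=(1+o(1))\frac{R\ell}{R+\ell}.$$

*The context probabilities may depend on $\alpha$.*

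**Corollary 1.** *Consider the stationary binary Markov process of order $r$ whose $R=2^r$ transition probabilities are independent and uniform. If $r\to\infty$ and $B/R\to a\in(0,1)$, then*
$$\frac1R\log\frac1{L(B)}\longrightarrow\frac a{1-a}\quad\text{in probability.}$$

*Proof.* With probability at least $1-2/R$, all $\alpha_i$ lie in $[R^{-2},1-R^{-2}]$. In that case $\log(1/\gamma_{\min})\le2r^2$. Apply Theorem 1 with $\ell=\lambda R$, for $\lambda$ on either side of $a/(1-a)$. ∎

### A. The Converse

Fix $B\le R$ and let $\delta=2^{-\ell}$. For each $Z$, the points $Z\beta$ lie in the $\ell_\infty$ unit ball of a subspace of dimension at most $B$. They are therefore covered by $(3/\delta)^B$ balls of radius $\delta$, and their $\delta$-neighborhood has volume at most $(3/\delta)^B(4\delta)^R$. Summing over $Z$ gives
$$P(\delta_B\le2^{-\ell})\le2^{B(R+\ell)-R\ell+4R}.\tag{3}$$
If $B\le(1-\eta)R\ell/(R+\ell)$ for a fixed $\eta>0$, the right side is at most $2^{-\eta R\ell+4R}$, which tends to zero. This is the lower bound in part 1.

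### B. From Distance to Loss

Part 2 follows from part 1 and Lemma 1. Indeed, $L(B)\le2^{-\ell}$ implies $\delta_B\le2^{-\ell}/\gamma_{\min}=2^{-(1-o(1))\ell}$. In the other direction, $\delta_B\le2^{-\ell-2\log\ell}$ implies $L(B)\le2^{-\ell}$ for large $\ell$. Changing $\ell$ by a factor $1+o(1)$ changes $R\ell/(R+\ell)$ by a factor $1+o(1)$.

It remains to prove the upper bound in part 1.

## IV. Innovation Representation for Typical Sources - Achievability

We may assume that $\ell$ is an integer. Passing to subsequences, we may also assume that $\ell/R\to\lambda\in[0,\infty]$. The cases $\lambda=0$ and $\lambda=\infty$ follow from (2), so let $0<\lambda<\infty$.

We first solve a modular version of the problem, which has no positivity constraints. Fix a prime $N$ with $2^\ell<N<2^{\ell+1}$, and define
$$G_B=\{Zw:\ Z\in\{0,1\}^{R\times B},\ w\in\mathbb F_N^B\}\subseteq\mathbb F_N^R.$$

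### A. Binary Matrices of Low Rank

**Theorem 2.** *There is a sequence $\varepsilon_n\to0$ with the following property. Let $\mathbb F$ be $\mathbb Q$, or a prime field with at least $2^n$ elements. For every integer $0\le\rho\le n$, the number of matrices in $\{0,1\}^{n\times n}$ of rank at most $\rho$ over $\mathbb F$ lies between $2^{n\rho}$ and $2^{n\rho+\varepsilon_nn^2}$.*

The lower bound counts the matrices whose last $n-\rho$ rows vanish. The upper bound is proved in Appendix A.

### B. The Modular Problem

The next proposition shows that the bit count of Section I is correct up to $o(R^2)$ bits.

**Proposition 1.** *Let $\ell/R\to\lambda\in(0,\infty)$ and $B_0=\lceil R\ell/(R+\ell)\rceil$. Then $|G_{B_0}|\ge2^{-o(R^2)}N^R$.*

The proof is given in Appendix B. The set $G_{B_0}$ may still be a very small fraction of the space, but a few more columns correct this.

**Proposition 2.** *Suppose $|G_B|\ge2^{-\Delta}N^R$, and let $m=\lceil(\Delta+R^{3/2})^{1/2}\rceil$. Then*
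$$|G_{B+3m}|\ge\left(1-R^{-1/2}-R\,2^{-m/2}\right)N^R.$$

The proof is given in Appendix C. Together, the two propositions give $B_1=B_0+o(R)$ such that $|G_{B_1}|=(1-o(1))N^R$. Notice that $B_1\le R$ for large $R$.

### C. Constructing the Innovation

Let $Q=R^3$ and $u_i=\lfloor NQ\alpha_i\rfloor \bmod N$. The vector $u$ is uniform on $\mathbb F_N^R$. Hence, with probability tending to one, $u\in G_{B_1}$ and
$$B_1/Q\le\alpha_i\le1-B_1/Q\quad\text{for all }i.\tag{4}$$
On this event, choose $Z$ and $w\in\{0,\dots,N-1\}^{B_1}$ with $Zw\equiv u\pmod N$. There are integers $k_i$ such that
$$\frac{\lfloor NQ\alpha_i\rfloor}{NQ}=\sum_{b=1}^{B_1}Z_{ib}\frac{w_b}{NQ}+\frac{k_i}Q.\tag{5}$$
By (4), we have $0\le k_i\le T$, where $T=Q-B_1$.

Write $T=1+2+\dots+2^{j-1}+T_0$ with $0\le T_0<2^j$. Every integer in $[0,T]$ is a subset sum of these $O(\log R)$ parts. Let $\beta$ consist of:

- the masses $w_b/(NQ)$, whose total is at most $B_1/Q$;
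- the parts of $T$ divided by $Q$, whose total is $1-B_1/Q$;
- one more mass that brings the total to one.

By (5), each $\alpha_i$ is within $1/(NQ)<2^{-\ell}$ of a subset sum of $\beta$. The number of masses is $B_1+O(\log R)=(1+o(1))R\ell/(R+\ell)$. This completes the proof of Theorem 1. ∎

## V. Applications

### A. Causal Inference

The cardinality criterion of [2] favors a causal direction whose exogenous variable has few states. As noted there, the criterion is sensitive to noise. Theorem 1 measures this sensitivity for a cause with $R$ values and a binary effect.

A model $X=g(S,E)$, with $E$ independent of $S$ and taking $B$ values, can fit all the conditional probabilities within $2^{-\ell}$ exactly when $\delta_B\le2^{-\ell}$. Let $B/R\to a\in(0,1)$ and $\ell/R\to\lambda$. If $\lambda<a/(1-a)$, a uniformly random conditional distribution admits such a fit with probability tending to one. If $\lambda>a/(1-a)$, this probability tends to zero. A fit with $aR$ exogenous states is therefore evidence of structure only beyond about $aR/(1-a)$ bits of precision.

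### B. The IKEA Problem

Consider the storage problem of [1] with a single column of shelves. Each of $R$ customers has two kinds of items, in uniformly random proportions, and assigns every shelf to one kind. Suppose the allotted space may be wrong by $2^{-\ell}$. As $R$ and $\ell$ grow, Theorem 1 shows that the minimal number of shelves is $(1+o(1))R\ell/(R+\ell)$ with probability tending to one.

## VI. Discussion

For typical binary sources, law (1) connects the lossy and lossless innovation problems. Asymptotically, every innovation symbol contributes its full $R+\ell$ bits to the description of the source.

Three questions remain open. First, we do not know whether the upper bound holds for every binary source; (2) gives it within an asymptotic factor of two. Second, our proof does not find the representation efficiently. Third, for a source alphabet of fixed size $A>2$, counting bits suggests the size $(A-1)R\ell/(R\log A+\ell)$. We have not proved that this is attainable.

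## Appendix A

We prove Theorem 2. The main step is an anticoncentration bound for bilinear forms on subsets of the cube. Kupavskii and Weltge [12] proved a related inequality for families whose scalar products are all binary. Rao and Yehudayoff [13] proved anticoncentration at the same threshold for the standard inner product. We use their idea of counting unpredictable coordinates, together with the passage to sums of independent copies from Bourgain's extractor [14].

**Lemma 2.** *Fix a prime $p$ and $\eta\in(0,1)$, and let $n$ be sufficiently large. Let $\rho\le n$, let $K$ be an invertible $\rho\times\rho$ matrix over $\mathbb F_p$, and let $\mathcal A,\mathcal C\subseteq\{0,1\}^\rho$ satisfy $|\mathcal A||\mathcal C|\ge2^{\rho+\eta n}$. If $\mathbf x$ and $\mathbf c$ are independent and uniform on $\mathcal A$ and $\mathcal C$, then*
$$P\left(\mathbf x^TK\mathbf c\in\{0,1\}\right)\le3/p.$$

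*Proof.* Suppose not, and let $\omega=e^{2\pi i/p}$. By Fourier inversion, $|E\,\omega^{t\mathbf x^TK\mathbf c}|\ge1/(2p)$ for some $t\ne0$. Replacing $K$ by $tK$, we may take $t=1$.

Let $k$ be an even constant, chosen below. Let $\bar{\mathbf x}=\mathbf x^{(1)}-\mathbf x^{(2)}+\dots-\mathbf x^{(k)}\in\mathbb F_p^\rho$ be an alternating sum of independent copies of $\mathbf x$, and define $\bar{\mathbf c}$ likewise. Jensen's inequality gives
$$|E\,\omega^{\mathbf x^TK\mathbf c}|^k\le E_{\mathbf c}|E_{\mathbf x}\,\omega^{\mathbf x^TK\mathbf c}|^k=E\,\omega^{\bar{\mathbf x}^TK\mathbf c}.$$
Repeating this in the other variable gives
$$E\,\omega^{\bar{\mathbf x}^TK\bar{\mathbf c}}\ge(2p)^{-k^2}.\tag{6}$$
We show that the two sums are too spread out for (6) to hold.

*Free coordinates.* Choose $\epsilon\in(0,1/4)$ with $h_b(1/\log(1/\epsilon))\le\eta/8$. Call coordinate $j$ *free* for $x\in\mathcal A$ if
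$$P(\mathbf x_j=1\,|\,\mathbf x_{<j}=x_{<j})\in[\epsilon,1-\epsilon].$$
The conditional probabilities along $x$ have product $1/|\mathcal A|\ge2^{-n}$. Hence $x$ takes the less likely value on at most $n/\log(1/\epsilon)$ non-free coordinates. The set of these coordinates, together with the sequence of bits on the free coordinates, determines $x$. So at most $2^{m+\eta n/8}$ elements of $\mathcal A$ have $m$ or fewer free coordinates. It follows that, except with probability $2^{-\eta n/8}$, the vector $\mathbf x$ has at least $\log|\mathcal A|-\eta n/4$ free coordinates.

*Rich coordinates.* Call $j$ *rich* if it is free for at least $\eta k/8$ of the $k$ copies. By double counting, except with probability $k2^{-\eta n/8}$, the number of rich coordinates is at least
$$m_{\mathcal A}=\log|\mathcal A|-3\eta n/8.$$
Whether $j$ is rich is determined by the first $j-1$ coordinates of all the copies. Given these coordinates, $\bar{\mathbf x}_j$ is a signed sum of independent bits. Each free bit has all its nontrivial Fourier coefficients bounded in modulus by some $\theta=\theta(p,\epsilon)<1$. Thus, if $j$ is rich, every value of $\bar{\mathbf x}_j$ has conditional probability at most $1/p+\theta^{\eta k/8}$. Choose $k$ so that this is at most
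$$\kappa=p^{-(1-\eta/16)}.$$

For fixed $y\in\mathbb F_p^\rho$, the products $\prod_{i\le j}\mathbf 1\{\bar{\mathbf x}_i=y_i\}\,\kappa^{-\mathbf 1\{i\text{ rich}\}}$ form a supermartingale in $j$. Therefore
$$f(y):=P(\bar{\mathbf x}=y\text{ and at least }m_{\mathcal A}\text{ coordinates are rich})\le\kappa^{m_{\mathcal A}}.$$
Define $m_{\mathcal C}$ and a function $f'$ for $\bar{\mathbf c}$ in the same way.

*Conclusion.* The matrix $(\omega^{y^TKy'})_{y,y'}$ is $p^{\rho/2}$ times a unitary matrix. Moreover, $\|f\|_2^2\le\kappa^{m_{\mathcal A}}$, $\|f'\|_2^2\le\kappa^{m_{\mathcal C}}$, and $m_{\mathcal A}+m_{\mathcal C}\ge\rho+\eta n/4$. Hence the left side of (6) is at most
$$\left(p^\rho\kappa^{\rho+\eta n/4}\right)^{1/2}+2k2^{-\eta n/8}\le p^{-\eta n/16}+2k2^{-\eta n/8}.$$
Since $k$ depends only on $p$ and $\eta$, this contradicts (6) for large $n$. ∎

*Proof of Theorem 2.* Fix $\eta\in(0,1)$ and a prime $p$ with $\log(p/3)\ge1/\eta$. We first count the binary matrices of rank exactly $\rho\ge1$ over $\mathbb F_p$, using a sequential argument in the style of Kleitman and Winston [15].

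Such a matrix has an invertible $\rho\times\rho$ submatrix. There are at most $4^n2^{\rho^2}$ choices for its position and entries. Let $K$ be its inverse, and let $d=n-\rho$. Let $x_1,\dots,x_d\in\{0,1\}^\rho$ be the other rows, restricted to the chosen columns. Let $c_1,\dots,c_d$ be the other columns, restricted to the chosen rows.

The remaining entries equal $x_i^TKc_j$ modulo $p$. Thus these vectors determine the matrix, and every pair is *compatible*, meaning that $x_i^TKc_j\in\{0,1\}$.

Let $\mathcal A_j$ be the set of $x\in\{0,1\}^\rho$ compatible with $c_1,\dots,c_j$. It always contains $0$. Call step $j$ *sharp* if $|\mathcal A_j|\le(3/p)|\mathcal A_{j-1}|$. There are at most $n/\log(p/3)\le\eta n$ sharp steps.

Fix the set of sharp steps and the integer $a=\lfloor\log|\mathcal A_d|\rfloor\le\rho$. This can be done in at most $(n+1)2^n$ ways. Now choose the vectors in order.

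- At a sharp step, $c_j$ has at most $2^n$ choices.
- At any other step, $c_j$ is compatible with more than a $3/p$ fraction of $\mathcal A_{j-1}$. By Lemma 2, there are at most $2^{\rho+\eta n}/|\mathcal A_{j-1}|\le2^{\rho+\eta n-a}$ such vectors.
- Once all the $c_j$ are chosen, each $x_i\in\mathcal A_d$ has at most $2^{a+1}$ choices.

The total is at most
$$(n+1)8^n\,2^{\rho^2+\eta n^2+(\rho+\eta n-a)d+(a+1)d}\le2^{n\rho+2\eta n^2+O(n)}.$$
Summing over ranks gives the same bound for rank at most $\rho$. Rank over $\mathbb F_p$ is at most rank over $\mathbb Q$, and $\eta$ is arbitrary. This proves the theorem over $\mathbb Q$.

Finally, let a binary matrix have rank $\rho$ over $\mathbb F_N$, where $N\ge2^n$, and rank $\rho'$ over $\mathbb Q$. It has a nonzero $\rho'\times\rho'$ minor, whose absolute value is at most $n^n$. By the Smith normal form, this minor is divisible by $N^{\rho'-\rho}$. Thus $\rho'\le\rho+\log n$, and the result over $\mathbb F_N$ follows. ∎

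## Appendix B

We prove Proposition 1. Write $B=B_0$. Let $Z\in\{0,1\}^{R\times B}$ and $w\in\mathbb F_N^B$ be independent and uniform. Set $u=Zw$ and $D=H(Z,w|u)$. Then
$$\log|G_B|\ge H(u)=RB+B\log N-D\ge R\log N-R-D.$$
It therefore suffices to show that $D=o(R^2)$.

Let $(Z',w')$ be a conditionally independent copy of $(Z,w)$ given $u$. Then $Zw=Z'w'$, and
$$H(Z,w,Z',w')=RB+B\log N+D.\tag{7}$$
Given $(Z,w)$, the pair $(Z',w')$ is uniform on the solutions of $Z'w'=u$. Its conditional law is therefore invariant under permuting the columns of $Z'$ together with the coordinates of $w'$.

For an exchangeable sequence, the successive conditional entropies are non-increasing. Writing $[t]$ for the first $t$ columns or coordinates, we obtain for $1\le t\le B$ a form of Han's inequality:
$$H(Z'|Z)\le\frac BtH(Z'_{[t]}|Z),\qquad H(w'|w)\le\frac BtH(w'_{[t]}|w).\tag{8}$$
We take $t=\min\{R,\ell\}-B$. By the definition of $B$, we have $t\le B$ and $t=\Theta(R)$. This choice reduces the problem to square matrices, where Theorem 2 applies.

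**The case $\ell\ge R$.** Let $\rho$ be the rank of $[Z\ Z']$ over $\mathbb F_N$. The vector $(w,-w')$ lies in its kernel, so
$$H(w,w'|Z,Z')\le(2B-E\rho)\log N.$$
By (7),
$$D\le H(Z'|Z)-(E\rho-B)\log N.\tag{9}$$

The matrix $[Z\ Z'_{[t]}]$ is $R\times R$ and has rank at most $\rho$. Condition on $\rho$, which has entropy $O(\log R)$, and apply Theorem 2. The entropy of this matrix is then at most $R\,E\rho+o(R^2)$. Since $H(Z)=RB$,
$$H(Z'_{[t]}|Z)\le R(E\rho-B)+o(R^2).$$
Together with (8) and (9), this gives
$$D\le\left(\frac{BR}{R-B}-\log N\right)(E\rho-B)+o(R^2).$$
The first factor is $O(1)$ by the choice of $B$, and the second is $O(R)$. Hence $D=o(R^2)$.

**The case $\ell<R$.** We first restate Theorem 2 as a count of vectors. For $\sigma\ge0$, let $\mathcal T_\sigma$ be the set of $\xi\in\mathbb F_N^\ell$ such that, for some $y\in\mathbb F_N$, at least $2^{\ell-\sigma}$ vectors $z\in\{0,1\}^\ell$ satisfy $z^T\xi=y$. Count the triples $(M,\xi,y)$ with $M\in\{0,1\}^{\ell\times\ell}$ and $M\xi=y\mathbf 1$ in two ways. By Theorem 2 and $N<2^{\ell+1}$,
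$$|\mathcal T_\sigma|\,2^{\ell(\ell-\sigma)}\le N\sum_MN^{\ell-\operatorname{rank}M}\le2^{\ell^2+o(\ell^2)}.$$
Thus, uniformly in $\sigma$,
$$|\mathcal T_\sigma|\le2^{\ell\sigma+o(\ell^2)}.\tag{10}$$

Define $s=s(w,w')\in[0,2B]$ so that the equation $z^Tw=z'^Tw'$ has exactly $2^{2B-s}$ solutions $(z,z')\in\{0,1\}^{2B}$. Each row of $[Z\ Z']$ is a solution, so
$$H(Z,Z'|w,w')\le R(2B-Es).$$
By (7),
$$D\le H(w'|w)-R(Es-B).\tag{11}$$

Some choice of the last $B-t$ bits of $z'$ is shared by at least $2^{B+t-s}=2^{\ell-s}$ solutions. Hence $(w,-w'_{[t]})\in\mathcal T_{\lceil s\rceil}$. Condition on $\lceil s\rceil$ and apply (10). The entropy of this vector is then at most $\ell\,Es+o(R^2)$. Since $H(w)\ge B\ell$,
$$H(w'_{[t]}|w)\le\ell(Es-B)+o(R^2).$$
Together with (8) and (11), this gives
$$D\le\left(\frac{B\ell}{\ell-B}-R\right)(Es-B)+o(R^2).$$
Again the first factor is $O(1)$ and the second is $O(R)$, so $D=o(R^2)$. ∎

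## Appendix C

We prove Proposition 2. We modify a few coordinates of a random element of $G_B$, and then smooth all its coordinates with random subset sums. The smoothing is the subset-sum hashing argument of Impagliazzo and Naor [16].

Let $V$ be uniform on $G_B$, and let $\mu_i$ be the conditional law of $V_i$ given $V_{<i}$. Set $\tau_i=\log(N\mu_i(V_i))$. Then
$$\sum_i\tau_i=\log(N^R/|G_B|)\le\Delta.$$
Since $x\log(1/x)<1$ on $[0,1]$, the negative part of each $\tau_i$ has expectation at most one. By Markov's inequality, with probability at least $1-R^{-1/2}$, the positive parts sum to at most $\Delta+R^{3/2}\le m^2$. On this event, at most $m$ indices have $\tau_i>m$.

Let $W_i=V_i$ if $\tau_i\le m$, and otherwise let $W_i$ be a fresh uniform element of $\mathbb F_N$. Given $(V_{<i},W_{<i})$, every value of $W_i$ has probability at most $2^{m+1}/N$.

Choose $g\in\mathbb F_N^{2m}$ and $z_1,\dots,z_R\in\{0,1\}^{2m}$ uniformly, independently of each other and of $(V,W)$. Define
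$$U_i=W_i+z_i^Tg.$$
Changing one coordinate of $V$ costs one binary column, namely a unit vector. Adding the terms $z_i^Tg$ costs $2m$ columns. Therefore
$$P(U\in G_{B+3m})\ge1-R^{-1/2}.\tag{12}$$

It remains to show that $U$ is nearly uniform. Condition on $(V_{<i},W_{<i},z_{<i})$, which is independent of $g$. For $z\ne z'$, the variable $(z-z')^Tg$ is uniform. Hence the collision probability of $U_i$ given $g$, averaged over $g$, is at most
$$\frac1N+2^{-2m}\cdot\frac{2^{m+1}}N.$$
By the Cauchy–Schwarz and Jensen inequalities, the expected total variation distance between this conditional law of $U_i$ and the uniform law is at most $2^{-m/2}$.

The conditioning variables, including $g$, determine $U_{<i}$. By convexity, the same bound holds when we condition only on $U_{<i}$. Summing over $i$ shows that $U$ is within total variation distance $R\,2^{-m/2}$ of the uniform law on $\mathbb F_N^R$. Together with (12), this proves the proposition. ∎
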